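# Nonlinear 0–1 Programming: Rank and the Number of New Variables in a Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilinear 0–1 constraint can be linearized without new variables, possibly at the price of exponentially many inequalities, or compactly, at the price of one new variable per term. For functions $f$ of bounded degree with integer coefficients, we determine when both prices can be avoided. The criterion is a rank read off from the coefficients. The least number of new variables that suffices to linearize each equation $f(x)=b$ is polynomially related to this rank, up to factors polylogarithmic in the dimension, the coefficients and the size of the system. The new variables may be binary, general integer or continuous. For quadratic functions the same holds for the inequalities $f(x)\le b$. The upper bound is attained by a polynomial time algorithm. The lower bound rests on a property of linear 0–1 systems: if the number of rows is subexponential and the solution set is dense, then only a few congruences can be implied as the right hand side varies.

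*Key words:* Nonlinear 0–1 Programming, Compact Linearization, New Variables, Rank, Implied Equations, Disjunctive Formulations.

## 1. Introduction

Our subject is the linearization of multilinear 0–1 programs

$$\max\{f_0(x)\mid f_j(x)\le b_j,\ j=1,\dots,m,\ x\in\{0,1\}^n\},\tag{MLP}$$

in which each function has the form

$$f(x)=\sum_{S\subseteq[n]}a_S\prod_{i\in S}x_i .\tag{1}$$

The standard linearization [10] introduces a variable for each term, and Glover [9] showed that $O(n)$ new variables suffice for a quadratic function. Balas and Mazzola [1, 2] use no new variables. They replace a constraint by a family of linear inequalities, and use dominance relations to make the family as small as they can. This leads to the question treated here. Which functions can be linearized compactly with few new variables, when any linear inequalities whatever may be used?

A *linearization* of $X\subseteq\{0,1\}^n$ with $k$ new variables is a system

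$$Ax+Ey\le c,\qquad y\in\mathbb R^k,$$

with integer data, in which specified components of $y$ must be integer. A 0–1 vector $x$ must belong to $X$ if and only if some $y$ completes it to a solution. The *size* is at most $\lambda$ if $\lambda$ bounds $n+k+1$, the number of rows, and the binary length of each coefficient.

Let $I\subseteq[n]$, and let $\mathcal T$ be a family of nonempty subsets of $[n]$. The pair $(I,\mathcal T)$ is *admissible* if no member of $\mathcal T$ meets $I$. Its matrix is $(a_{T\cup\{i\}})_{i\in I,\,T\in\mathcal T}$. The *rank* $\rho(f)$ is the largest rank of such a matrix. For quadratic $f$, this is the largest rank of a submatrix of the coefficient matrix with disjoint row and column sets.

Throughout, $f$ has degree at most a fixed $D$ and integer coefficients of absolute value at most $W\ge1$. We put $L=\lceil\log_2(4nW)\rceil$.

**Theorem 1.** *There is a constant $C=C(D)$ with the following properties.*

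(a) *For every integer $b$, each of the constraints $f(x)\le b$, $f(x)\ge b$, $f(x)=b$ has a linearization with at most $((\rho(f)+1)L)^C$ new variables, all binary, and size at most $n+((\rho(f)+1)L)^C$. It can be found in polynomial time.*

(b) *If every equation $f(x)=b$ has a linearization with at most $k$ new variables, of any type, and size at most $\lambda$, then*
$$\rho(f)\le\big((k+1)L\log_2\lambda\big)^C .$$

Thus the algorithm in (a) uses at most $((k+1)L\log_2\lambda)^{O(1)}$ new variables whenever some method achieves $k$ and $\lambda$ for all the equations.

**Corollary 1.1.** *For a class of functions of bounded degree, with integer coefficients quasi-polynomial in $n$, the following are equivalent.*

(i) *The rank is polylogarithmic in $n$.*

(ii) *The equations $f(x)=b$ have linearizations of polynomial size with polylogarithmically many new binary variables.*

(iii) *They have linearizations of quasi-polynomial size with polylogarithmically many new variables of any type.*

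If the rank is large, Theorem 1 shows that some inequality $f(x)\le b$ or $f(x)\ge b$ is hard to linearize. In the quadratic case the direction can be prescribed.

**Theorem 2.** *For $D=2$, Theorem 1(b) holds with the inequalities $f(x)\le b$ in place of the equations.*

The exponents we obtain are large, and we do not claim that they are sharp. The theorems concern complete linear equivalents. They do not bound the number of cuts that the algorithm of [2] needs for a single objective function.

Exponential lower bounds for particular sets, with no new variables, go back to Jeroslow [15]; see also Kaibel and Weltge [16]. Such bounds need not survive the addition of a few integer variables. Jeroslow's parity constraint, for instance, needs only one. Hrubeš and Talebanfard [14] allow continuous variables and obtain hard sets by counting. The bounds of [4] concern a model in which integrality of the original variables is not free of charge. Unions of linear systems are the OR–AND–threshold circuits discussed in [12]. Williams [22] proved lower bounds for a larger class of circuits, for a function in NEXP, and Tomar [21] treats the inner product function for several classes of depth-two threshold circuits. These works exhibit hard instances, whereas Theorem 1 is a criterion that applies to every function of bounded degree.

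In Section 2 we describe the algorithm. In Section 3 we study the congruences and equations implied by a linear 0–1 system with many solutions. In Section 4 we eliminate the new variables from an arbitrary linearization and derive the lower bounds. Borrowed techniques are credited where they are used. Outside Section 3, implied constants may depend on $D$.

## 2. An algorithm for linearizing functions of small rank

**Theorem 3.** *Let $\rho=\rho(f)$. On $\{0,1\}^n$, $f$ is a polynomial of degree at most $D$ in at most $(D\rho+1)^D+D^2\rho+1$ linear forms. The forms have integer coefficients of absolute value at most $W^D$. The coefficients of the polynomial, written over a common denominator, have length $((\rho+1)L)^{O(1)}$. The representation can be found in polynomial time.*

**Proof.** The construction has three steps.

1\. For $s=1,\dots,D$, build an admissible pair $(I_s,\mathcal T_s)$ with a nonsingular square matrix $M_s$, keeping $I_s$ disjoint from $I_1,\dots,I_{s-1}$. Start from the empty pair, and add one row and one column for as long as possible. Let $Z$ be the union of all the $I_s$ and all members of the $\mathcal T_s$. Then $|Z|\le D^2\rho$.

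2\. For $i\notin Z$, let $\phi(i)$ list the numbers $a_{T\cup\{i\}}$, for $T\in\mathcal T_s$ and $s\le D$. It has at most $D\rho$ entries. Put
$$(\mu^s_{ij})_{j\in I_s}=(a_{T\cup\{i\}})_{T\in\mathcal T_s}M_s^{-1},$$
a linear function of $\phi(i)$. If $T\ne\emptyset$ avoids $I_s\cup\{i\}$, then

$$a_{T\cup\{i\}}=\sum_{j\in I_s}\mu^s_{ij}\,a_{T\cup\{j\}},\tag{2}$$

since otherwise row $i$ and column $T$ could have been added in Step 1.

3\. Let $S_0\subseteq Z$ and $q\geq 1$, with $2\le|S_0|+q\le D$. Choose distinct $s_1,\dots,s_q$ such that each $I_{s_l}$ avoids $S_0$. For distinct $i_1,\dots,i_q\notin Z$, applying (2) $q$ times gives

$$a_{S_0\cup\{i_1,\dots,i_q\}}=\sum_{j_1\in I_{s_1},\dots,j_q\in I_{s_q}}a_{S_0\cup\{j_1,\dots,j_q\}}\prod_{l=1}^q\mu^{s_l}_{i_lj_l}.$$

Multiply by $x_{i_1}\cdots x_{i_q}/q!$ and sum over distinct $i_1,\dots,i_q$. Use inclusion–exclusion on coincidences among the indices, together with $x_i^2=x_i$. The result is a polynomial of degree at most $q$ in the forms $\sum_{i\notin Z}\phi(i)^\alpha x_i$, where $\phi(i)^\alpha$ runs over the monomials of degree at most $D$ in the entries of $\phi(i)$.

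These forms, the variables indexed by $Z$, and the linear part of $f$ give the representation. A common denominator is $D!\prod_s\det M_s$. □

**Proof of Theorem 1(a).** Equate each form to its minimum plus a binary expansion in $O(L)$ new variables. Then $f$ becomes a multilinear function of degree at most $D$ in the new variables. Apply the standard linearization to this function and clear denominators. If $|b|>(n+1)^DW$, the constraint is trivial; otherwise $b$ has length $O(L)$. □

**Example 1.** The function $f(x)=\sum_{i<j}(i+j)x_ix_j$ has rank at most 2 and equals $(\sum_ix_i-1)(\sum_i ix_i)$. It can be linearized with $O(\log^2n)$ new variables, although it has $n(n-1)/2$ terms. □

## 3. Congruences implied by dense systems

The number of rows of a system does not obviously limit what it can imply for 0–1 vectors. The next theorem gives such a limit when the solution set is dense. It places no restriction on the coefficients.

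**Theorem 4.** *Let $n$ be sufficiently large, let $t=n^{1/25}$, and let $A$ be a real matrix with $n$ columns and at most $2^t$ rows. Then at most $2^{n^{1-1/400}}$ vectors $v\in\{0,1\}^n$ have the following property: for some $c$, the set*
$$P=\{u\in\{0,1\}^n\mid Au\le c\}$$
*has at least $2^{n-t}$ elements, and $v\cdot u$ has the same parity for all $u\in P$.*

The idea of the proof is as follows. A point of the wrong parity violates some row, so a nearly symmetric random perturbation of it is infeasible about half of the time. We condition on the other half, which raises the probability of landing in $P$. We then rewrite the conditioned distribution as a mixture of nearly symmetric perturbations of new points of the wrong parity. Repetition drives a probability above 1. Looking for a point of the wrong parity that no single constraint excludes is the top-down approach of Håstad, Jukna and Pudlák [13].

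All estimates in this section are uniform, with absolute constants. Set

$$K=\lceil3t\rceil,\quad \varepsilon=\frac1{2K},\quad B=n^{1/24},\quad \kappa=B^{-4},\quad p=B^{-14},\quad p_k=(1-k\varepsilon)p\quad(0\le k\le K).$$

Thus $pn=B^{10}$, $p/2\le p_k\le p$, and $K^2/B^2=O(n^{-1/300})$.

We first replace a row by equations with small coefficients. The decomposition is essentially that of Hansen and Podolskii [11], and the reduction modulo a prime is standard (see [5]).

**Lemma 1.** *Let $w\in\mathbb Z^n$ have entries of absolute value at most $n^n$, and let $\mathcal Z=\{z\in\mathbb Z^n\mid\sum|z_i|\le n\}$. There is a list $\mathcal H(w)$ of at most $n^9$ integer vectors, with entries in $[0,n^8]$, having the following property. For every measure $\mu$ on $\mathcal Z$ of mass at most 1, the set $\{z\in\mathcal Z\mid w\cdot z>0\}$ is covered by at most $n^6$ hyperplanes with normals in $\mathcal H(w)$, whose measures sum to at most $\mu(w\cdot z>0)+1/n$.*

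**Proof.** Put $y_j=\lfloor w/2^j\rfloor\cdot z$. Then $|y_j-2y_{j+1}|\le n$, and $|y_j|\le n$ for $j>n\log_2n$. If $|y_{j+1}|>n$, then $|y_j|>n$ and the two have the same sign. Hence $\{w\cdot z>0\}$ is the disjoint union of the events $y_0=\beta$, for $0<\beta\le n$, and the events
$$(y_{j+1},y_j)=(\alpha,\beta),\qquad |\alpha|\le n<\beta,\quad |\beta-2\alpha|\le n .$$
An event of the second kind is a single equation, since it amounts to fixing $(2n+1)y_{j+1}+(y_j-2y_{j+1})$.

We thus have at most $n^4$ equations $g\cdot z=\gamma$, with at most $n^2$ different vectors $g$. On $\mathcal Z$ they satisfy $|g\cdot z-\gamma|\le2^{n^2}$. Choose $q$ at random among the first $n^7$ primes. A nonzero value of $g\cdot z-\gamma$ is divisible by $q$ with probability at most $n^{-5}$. So for some $q$, replacing the equations by congruences modulo $q$ adds at most $1/n$ to the sum of their measures. On $\mathcal Z$, each congruence is a disjoint union of at most $2n+1$ equations with normal $g\bmod q$. These normals, over all $g$ and $q$, form $\mathcal H(w)$. □

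For $g\in\mathbb R^I$, $I\subseteq[n]$, put $\|g\|=(p\sum g_i^2)^{1/2}$. Let $\delta(a)$ be the distance from a real number $a$ to $\mathbb Z$, and put $\langle\theta\rangle=(p\sum\delta(\theta_i)^2)^{1/2}$. For a rational subspace $V\subseteq\mathbb R^I$, let $\Lambda(V)=V\cap\mathbb Z^I$. Let $\Delta(V)$ be the determinant of this lattice in the norm $\|\cdot\|$, with $\Delta(\{0\})=1$.

We call $V$ *flat* if $|g_i|\le\kappa\|g\|$ for all $g\in V$ and $i\in I$. We call it *closed* if the conditions
$$\theta\in V,\quad h\in\mathbb Z^I,\quad \max_i|\theta_i-h_i|\le\tfrac12,\quad \|\theta-h\|\le B$$
imply $h\in V$. A pair $(I,V)$ with $V$ flat and closed is a *frame*. The trivial frame is $([n],\{0\})$.

The next lemma enlarges a space until no arithmetic structure is left outside it, in the spirit of [20].

**Lemma 2.** *Starting from the trivial frame, the following step can be performed $K$ times in succession. Given the current frame $(I,V)$ and an integer vector $h$ with entries in $[0,n^8]$, produce a frame $(I',V')$, with $I'\subseteq I$, such that $V'$ contains the restrictions of $V$ and $h$ to $I'$. Every frame produced satisfies*

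$$\dim V=O(K),\qquad \Delta(V)\le n^{O(K)},\qquad n-|I|\le n^{1-1/300+o(1)}.\tag{3}$$

**Proof.** Put $\Psi(V)=\Delta(V)B^{-2\dim V}$. A nonzero integer vector in a flat space has norm at least $B^4$. By Minkowski's theorem, a flat space of dimension $d\le B^2$ therefore has $\Delta(V)\ge B^{3d}$. Hence

$$\Psi(V)\ge B^d,\qquad\Delta(V)\le\Psi(V)^3.\tag{4}$$

Let $r$ denote restriction to a subset of $I$, and let $V_0$ be its kernel on $V$. Let $\gamma\le1$ be the Jacobian of $r$ on the orthogonal complement of $V_0$ in $V$. Let $\iota$ be the index of $r\Lambda(V)$ in $\Lambda(rV)$. Then

$$\Delta(rV)=\frac{\gamma\,\Delta(V)}{\iota\,\Delta(V_0)}.\tag{5}$$

The same identity holds for $\Psi$ and for ordinary Euclidean determinants. In particular, $\Psi(rV)\le\Psi(V)$ when $V$ is flat and $\dim V\le B^2$.

To *adjoin* an integer vector $h$ to a flat space $V$, form $V+\mathbb Rh$. Then, while the space is not flat, delete a coordinate $i$ at which flatness fails. If the space contains the $i$th unit vector, the deletion lowers the dimension and does not raise the Euclidean determinant. Otherwise it multiplies that determinant by at most $(1-p\kappa^2)^{1/2}$.

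The Euclidean determinant of an integer lattice is at least 1. So if we start with dimension $O(K)$ and determinant $n^{O(K)}$, only $O(KB^{22}\log n)$ coordinates are deleted. The result is a flat space $V'=rV+\mathbb R\,rh$, and either $V'=rV$ or

$$\Psi(V')\le\Psi(rV)\operatorname{dist}(h,V)/B^2.\tag{6}$$

A step begins by adjoining the given vector, which multiplies $\Psi$ by at most $n^9$. Then, while the space is not closed, we take a violating pair $(\theta,h)$ and adjoin $h$. We claim that each such operation at least halves $\Psi$.

If $rh\notin rV$, this follows from (6). If $rh\in rV$, it follows from (4) and (5), unless $V_0=\{0\}$ and $\iota=1$. In that case $rh=rh'$ for some $h'\in\Lambda(V)$. Put $g=\theta-h'\in V$. Since $h-h'$ is a nonzero integer vector, some $|g_i|\ge\frac12$, and so $\|g\|\ge1/(2\kappa)$. But $\|rg\|=\|r(\theta-h)\|\le B$. Thus $\gamma\le2\kappa B\le\frac12$, which proves the claim.

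By induction, $\Psi\le n^{9K}$ after every operation. By (4) the dimension stays $O(K)$, so the condition $d\le B^2$ is never lost. There are $O(K\log n)$ operations in all, and they delete $O(K^2B^{22}\log^2n)$ coordinates. This gives (3). □

Now fix $A$. By Cramer's rule, for each row $a$ there is an integer vector $w$, with entries at most $n!$ in absolute value, such that $a\cdot z$ and $w\cdot z$ have the same sign for all $z\in\{0,\pm1\}^n$. Let $\mathcal W$ contain one such $w$ for each row.

Fix a rule for the choices in Lemma 2. From now on, a frame means one obtained in at most $K$ steps with vectors from the lists $\mathcal H(w)$, $w\in\mathcal W$. There are $\exp(O(K^2))$ frames. By (3) and a volume comparison, each torus $V/\Lambda(V)$ has a $(1/n)$-net, in the norm $\|\cdot\|$, with $n^{O(K)}$ points.

Call $v\in\{0,1\}^n$ *special* if $\langle\theta+v/2\rangle\le B$ for some frame $(I,V)$ and some $\theta\in V$. Here and below, vectors are restricted to $I$ as needed.

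**Lemma 3.** *There are at most $2^{n^{1-1/400}}$ special vectors.*

**Proof.** If $v$ is special, some net point $\theta$ has $\langle\theta+v/2\rangle\le2B$. Then $\delta(\theta_i+v_i/2)<\frac14$ for all but $64B^{16}$ indices $i\in I$, and at these indices $\theta_i$ determines $v_i$. By (3), $v$ is within Hamming distance $n^{1-1/300+o(1)}$ of one of $\exp(O(K^2))$ vectors. □

Fix a vector $v$ that is not special. For a frame $(I,V)$ of dimension $d$, put
$$\Theta=\{\theta\in V\mid\langle\theta\rangle>B\}\cup(V+v/2),\qquad \Gamma(\nu)=\Delta(V)^{-1}(2\pi\nu)^{-d/2}.$$
Every $\theta\in\Theta$ has $\langle\theta\rangle>B$, and $\Gamma(\nu)\ge n^{-O(K)}$ for $\nu\le1$. The following local limit theorem is proved by the usual Fourier method; compare [17].

**Lemma 4.** *Let $Y\in\mathbb Z^I$ have independent coordinates, each a Poisson or Bernoulli variable or the negative of one, with variances $\sigma_i^2$. Let $z\in\mathbb Z^I$ and $\varepsilon/2\le\nu\le1$. Suppose that*

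$$\sum\sigma_i^2g_i^2=(\nu+O(\kappa B))\|g\|^2\quad(g\in V),\qquad \sum\sigma_i^2\delta(\theta_i)^2=\Omega(\varepsilon B^2)\quad(\theta\in\Theta).\tag{7}$$

*Then $\Pr[Y-z\perp V]\le(1+o(1))\Gamma(\nu)$. If also*

$$|g\cdot(\mathbb EY-z)|=O(\kappa B^2)\|g\|\quad(g\in V),\tag{8}$$

*then for $b=0,1$,*
$$\Pr[Y-z\perp V,\ v\cdot Y\equiv b \ (\mathrm{mod}\ 2)]=(\tfrac12+o(1))\Gamma(\nu).$$

**Proof.** Let $\varphi(\theta)=\mathbb E\,e^{2\pi i\theta\cdot(Y-z)}$. Orthogonality of characters gives
$$\Pr[Y-z\perp V]=\Delta(V)^{-1}\int_{V/\Lambda(V)}\varphi(\theta)\,d\theta .$$
Up to sign, the difference between the probabilities for $b=0$ and $b=1$ is the same expression with $\varphi(\theta+v/2)$.

For both kinds of variable, $|\varphi(\theta)|\le\exp(-8\sum\sigma_i^2\delta(\theta_i)^2)$. So arguments in $\Theta$ contribute at most $\exp(-\Omega(\varepsilon B^2))=o(\Gamma(\nu))$.

Since $V$ is closed and flat, the rest of the torus is represented exactly once by the ball $\{g\in V\mid\|g\|\le B\}$. On this ball $|g_i|\le\kappa B$, and Taylor expansion gives
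$$\log\varphi(g)=2\pi i\,g\cdot(\mathbb EY-z)-2\pi^2\nu\|g\|^2+O(\kappa B^3).$$
Here $\kappa B^3=o(1)$, and under (8) the first term is also $o(1)$. Finally, $\exp(-2\pi^2\nu\|g\|^2)$ has integral $(2\pi\nu)^{-d/2}$ over $V$. By Markov's inequality, only a fraction $O(d/(\nu B^2))=o(1)$ of it lies outside the ball. □

Write $\mathrm{Po}_I(a)$ for the distribution of a vector of independent Poisson variables of mean $a$, indexed by $I$. For $s\in\{\pm1\}^n$, let $sU$ denote the coordinatewise product. Call $s$ *typical* if, for every frame, every $k\le K$ and every $w\in\mathcal W$,

$$\Big|p\sum s_ig_i\Big|\le\kappa\|g\|\quad(g\in V),\tag{9}$$

$$\Pr[sU\perp V,\ w\cdot sU>0]\le0.55\,\Gamma(p_k/p),\qquad U\sim\mathrm{Po}_I(p_k).\tag{10}$$

**Lemma 5.** *A uniformly random $s$ is typical with probability $1-\exp(-\Omega(B^3))$.*

**Proof.** There are $\exp(O(K^2))$ choices of frame, $k$ and $w$, so it suffices to treat one. By Hoeffding's inequality and a $\frac12$-net of the unit sphere of $V$, (9) fails with probability at most $2\cdot5^d\exp(-B^6/8)$.

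Let $\mathcal E_s$ be the event in (10), and write $\Gamma=\Gamma(p_k/p)$. The symmetry $s\mapsto-s$ and the first part of Lemma 4 give $\mathbb E_s\Pr[\mathcal E_s]\le0.51\Gamma$. The same part of Lemma 4 gives, for every $s$ and $i$,
$$\Pr[sU\perp V,\ U_i\ge1]\le\mathbb E\big[U_i\mathbf 1_{sU\perp V}\big]=p_k\Pr[sU+s_ie_i\perp V]\le2p\Gamma,$$
where $e_i$ is the $i$th unit vector.

Draw $q=\lceil B^3\rceil$ independent copies of $U$. Consider the event that they all lie in $\mathcal E_s$ and have disjoint supports, each of size at most $2pn$.

Suppose (10) fails for $s$. Given that the earlier copies meet these requirements, the next one does so with probability at least
$$0.55\Gamma-2pnq\cdot2p\Gamma-e^{-pn/3}\ge0.54\Gamma .$$
On the other hand, copies with disjoint supports involve independent signs. So the probability of the event, averaged over $s$, is at most $(0.51\Gamma)^q$. Hence (10) fails with probability at most $(51/54)^q$. □

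Fix a typical $s$. Given a frame and $k<K$, call $N\in\{0,1\}^I$ *regular* if, for all $g\in V$ and $\theta\in\Theta$,

$$|g\cdot sN|\le B\|g\|,\qquad\Big|\sum(N_i-p_k)g_i^2\Big|\le\kappa B\|g\|^2,\qquad\sum N_i\delta(\theta_i)^2\ge B^2/10.\tag{11}$$

Part (b) of the next lemma restores symmetry after conditioning, with almost no loss.

**Lemma 6.** *Let $N\sim\mathrm{Po}_I(p_k)$ and $U\sim\mathrm{Po}_I(p_{k+1})$.*

(a) *The probability that $N$ is a 0–1 vector but is not regular is $\exp(-\Omega(B^2))$.*

(b) *Let $z\in\mathbb Z^I$, let $b\in\{0,1\}$, and let $\mathcal G$ be a nonempty set of regular vectors $N'$ with $sN'-z\perp V$. There is a nonnegative integer vector $R$ with $v\cdot R\equiv b\pmod 2$ and*
$$\Pr[R+U\in\mathcal G\mid sU\perp V]\ge(1-o(1))\Pr[N\in\mathcal G\mid sN-z\perp V].$$

**Proof.** (a) Let $g\in V$ with $\|g\|=1$. The sum $g\cdot sN$ has mean at most $\kappa$ in absolute value, variance at most 1, and jumps at most $\kappa$. The sum $\sum N_ig_i^2$ has variance and jumps at most $\kappa^2$. Bernstein's inequality and a $\frac14$-net of the unit sphere give the first two conditions of (11).

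For the third, use the $(1/n)$-net of the torus and its translate by $v/2$. If $\langle\theta\rangle\ge B-1$, then $\sum N_i\delta(\theta_i)^2$ has mean at least $(B-1)^2/2$. It is therefore at least $B^2/4$ with probability $1-\exp(-\Omega(B^2))$. For a 0–1 vector $N$, moving $\theta$ within $V$ by $1/n$ changes the square root of this sum by at most 1. A union bound finishes the proof.

(b) Define $g^*\in V$ by $p_k\,g^*\cdot g=z\cdot g$ for all $g\in V$. Since $\mathcal G\neq\emptyset$, (11) gives $\|g^*\|\le2B$. Thus $|g_i^*|\le2\kappa B=o(\varepsilon)$.

Change the mean of $N_i$ to $\tilde p_i=p_ke^{s_ig_i^*}$. The likelihood ratio is proportional to $\exp(g^*\cdot sN)$, so the distribution of $N$ given $sN-z\perp V$ is unchanged. Write $N=R+U$, where $R$ is independent of $U$ and has independent Poisson coordinates with means $\tilde p_i-p_{k+1}=(\varepsilon+O(\kappa B))p$.

For $g\in V$, flatness and (9) give
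$$\sum\tilde p_is_ig_i=p_k\sum s_ig_i+p_k\,g^*\cdot g+O(\kappa B^2)\|g\|=z\cdot g+O(\kappa B^2)\|g\|.$$
Hence Lemma 4 applies to $sN$ and $sR$ with center $z$, and to $sU$ with center 0. Up to factors $1+o(1)$,

$$\Pr[sN-z\perp V]=\Gamma(p_k/p),\qquad \Pr[sU\perp V]=\Gamma(p_{k+1}/p),$$
$$\Pr[sR-z\perp V,\ v\cdot R\equiv b]=\tfrac12\Gamma(\varepsilon).$$

Now condition on a value $N\in\mathcal G$. Where $N_i=1$, the $U_i$ are independent Bernoulli variables with means $\eta e^{-s_ig_i^*}$, where $\eta=p_{k+1}/p_k$. Elsewhere $U_i=0$. By (11), condition (7) holds for $sU$ with $\nu=\eta(1-\eta)p_k/p=\varepsilon\eta$. Moreover,
$$\mathbb E[g\cdot sU\mid N]=\eta\Big(g\cdot z-\sum N_ig_i^*g_i\Big)+O(\kappa B^2)\|g\|=O(\kappa B^2)\|g\|,$$
by the polarized form of the second condition of (11). Lemma 4 therefore gives
$$\Pr[sU\perp V,\ v\cdot R\equiv b\mid N]=(\tfrac12+o(1))\Gamma(\varepsilon\eta).$$

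Let $\alpha=\Pr[N\in\mathcal G\mid sN-z\perp V]$. The event that $N\in\mathcal G$, $sU\perp V$ and $v\cdot R\equiv b$ forces $sR-z\perp V$. Its probability is
$$(\tfrac12+o(1))\,\alpha\,\Gamma(p_k/p)\Gamma(\varepsilon\eta)=(\tfrac12+o(1))\,\alpha\,\Gamma(\varepsilon)\Gamma(p_{k+1}/p).$$
So, given that $sR-z\perp V$, $v\cdot R\equiv b$ and $sU\perp V$, the probability that $R+U\in\mathcal G$ is $(1+o(1))\alpha$. Since $R$ and $U$ are independent, some value of $R$ does at least as well. □

**Proof of Theorem 4.** By Lemma 3, it suffices to derive a contradiction when $v$ is not special and $P$ is as in the theorem. For $u\in P$, let
$$\mathcal F_u=\{N\in\{0,1\}^n\mid u\oplus N\in P\},$$
where $\oplus$ is addition modulo 2.

The distribution $\mathrm{Po}_{[n]}(p)$ gives each 0–1 vector at least half of its probability under independent Bernoulli trials of mean $p/(1+p)$. Flipping coordinates by such trials is a positive semidefinite operator that fixes constants. So the average of $\Pr[N\in\mathcal F_u]$ over $u\in P$ is at least $2^{-t-1}$. By Lemma 5, there is $u\in P$ such that $s=2u-\mathbf 1$ is typical and $\mathcal F=\mathcal F_u$ has probability at least $2^{-t-2}$.

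A *state of order $k$* consists of a frame $(I,V)$ obtained in $k-1$ steps and a nonnegative integer vector $R$ with $v\cdot R$ odd. Its *value* is
$$\alpha=\Pr[R+U\in\mathcal F\mid sU\perp V],\qquad U\sim\mathrm{Po}_I(p_k),$$
with $U$ extended by zeros. Lemma 6, applied to the trivial frame, gives a state of order 1 and value at least $2^{-t-3}$.

We claim that a state of order $k<K$ and value $\alpha\ge2^{-t-3}$ yields a state of order $k+1$ and value at least $\sqrt2\,\alpha$. Since $K\ge3t$, this produces a value greater than 1.

As $\alpha>0$, $R$ is a 0–1 vector. The point $u\oplus R$ has the wrong parity, so it violates some row $a$. If $R+U\in\mathcal F$, then $u\oplus(R+U)=(u\oplus R)-sU$ satisfies that row. Hence $w\cdot sU>0$ for the corresponding $w\in\mathcal W$.

Condition on $sU\perp V$. By (9) and Lemma 4, this event has probability $(1+o(1))\Gamma(p_k/p)$. The conditional probability that $\sum U_i>n$ is at most $e^{-n}n^{O(K)}$. By (10) and Lemma 1, the event $R+U\in\mathcal F$ is thus covered by at most $n^6$ events $h\cdot sU=\beta$, with $h\in\mathcal H(w)$, whose conditional probabilities sum to at most $0.6$.

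For each of these events, let $(I',V')$ be the frame obtained from $(I,V)$ and $h$. The event $\{sU\perp V,\ h\cdot sU=\beta\}$ is a disjoint union of cells. A cell fixes $U$ on $I\setminus I'$, and fixes the inner products of $sU|_{I'}$ with all vectors of $V'$.

In each cell, disregard the outcomes with $R+U\in\mathcal F$ for which $U|_{I'}$ is not regular. By Lemma 6(a), the total conditional probability lost is at most $n^{O(K)}\exp(-\Omega(B^2))=o(\alpha)$. So in some cell the remaining outcomes with $R+U\in\mathcal F$ have relative probability at least $1.5\alpha$.

Apply Lemma 6(b) to this cell. Add to $R$ the fixed part of $U$ and the vector supplied by the lemma, choosing $b$ so that the sum has odd inner product with $v$. This is the required state. □

We will use the theorem in the following form.

**Corollary 4.1.** *Let $\tau\ge1$ be an integer. Let $\mathcal A$ be a family of at most $2^\tau$ matrices, each with $r$ columns and at most $2^\tau$ rows. Suppose there are $2^r$ distinct vectors $h\in\mathbb Z^r$, with entries at most $2^\tau$ in absolute value, for each of which $h\cdot u$ is constant on some set*
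$$\{u\in\{0,1\}^r\mid Au\le c\},\qquad A\in\mathcal A,$$
*having at least $2^{r-\tau}$ elements. Then $r=O(\tau^{400})$.*

**Proof.** We may assume that $r$ is large and $r^{1/25}\ge2\tau+2+\log_2r$. Fix $A$. A vector $h$ is determined by its residue modulo $2^{\tau+2}$, and we count its binary digits in turn.

Write $h=h'+2^jh''$, with $0\le h'_i<2^j$ and $0\le j\le\tau+1$. The form $h'\cdot u$ is constant on a subset of density at least $2^{-\tau}/(r2^j)$, defined by $A$ and the two rows $\pm h'$. On this subset $h''\cdot u$ is constant. By Theorem 4, given $A$ and $h'$, there are at most $2^{r^{1-1/400}}$ possibilities for $h''\bmod2$. Hence $r\le\tau+(\tau+2)r^{1-1/400}$. □

## 4. Lower bounds on the number of new variables

Call $X\subseteq\{0,1\}^n$ *$\tau$-simple* if it is the union of the 0–1 solution sets of at most $2^\tau$ linear systems in $x$, each with at most $2^\tau$ rows.

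Binary new variables can be eliminated by enumeration. General integer variables need an argument of the kind used in parametric integer programming [8]. Ours uses the dyadic classification of slacks from [6].

**Theorem 5.** *A set having a linearization with $k$ new variables and size at most $\lambda$ is $O((k+1)^2\log\lambda)$-simple.*

**Proof.** Project out the continuous variables. Each extreme ray of the projection cone involves at most $k+1$ rows. We thus obtain a system $Ax+Ey\le c$, $y\in\mathbb Z^q$, $q\le k$, with $\lambda^{O(k+1)}$ rows and integer coefficients of length $\lambda^{O(1)}$. We may assume $q\ge1$. A rational polyhedron that contains an integer point contains one whose length is polynomial in the dimension and in the length of a row [19, §17.1]. So we may add bounds on $y$ of length $\lambda^{O(1)}$.

Fix a feasible $x$, and let $y$ be a vertex of the convex hull of its integer completions. Let $\sigma_j$ be the slack in row $j$, and let $\omega_j$ be the largest power of 2 not exceeding $\sigma_j+1$. For a nonzero integer vector $e$, one of $y\pm e$ is infeasible. Hence $|E_je|\ge\omega_j$ for some $j$.

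Among the rows $E_j/\omega_j$, choose $q$ forming a matrix $G$ of largest absolute determinant. By Cramer's rule, all the others are combinations of these with coefficients in $[-1,1]$. So nonzero vectors of the lattice $G\mathbb Z^q$ have Euclidean length at least $1/q$.

This lattice has a reduced basis $GH$, with $H$ unimodular [18]. Its Gram–Schmidt coefficients are at most $\frac12$ in absolute value, and its Gram–Schmidt lengths are at least $2^{-q/2}/q$. The entries of $(GH)^{-1}$ are therefore bounded by $2^{O(q)}$.

The coordinates of $Gy$ differ by at most 2 from the affine functions $(c_j-A_jx)/\omega_j$. So $H^{-1}y$ is within $2^{O(q)}$ of an affine function of $x$, determined by the chosen rows and their $\omega_j$. Rounding the coefficients of this function to integers changes each coordinate by at most $n+1$. Thus $y$ is the value at $x$ of an integer affine function, taken from a list of
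$$\lambda^{O(q(k+1))}\big(n+2^{O(q)}\big)^{O(q)}=\lambda^{O((k+1)^2)}$$
functions that does not depend on $x$. Substituting each of these for $y$ gives the required systems. □

Let $\tau(f)$ be the least integer $\tau\ge1$ such that $\{0,1\}^n$ is covered by at most $2^\tau$ systems, each with at most $2^\tau$ rows, on each of which $f$ is constant. We use three immediate properties.

- Substituting constants for variables does not increase $\tau$.
- Any function of $f_1,\dots,f_q$ has $\tau$ at most $\sum\tau(f_j)$.
- An integer linear form with coefficients at most $H\ge1$ in absolute value has $\tau=O(\log(2nH))$.

**Theorem 6.** $\tau(f)\le((\rho(f)+1)L)^{O(1)}$ *and* $\rho(f)\le(\tau(f)L)^{O(1)}$.

**Proof.** The first bound follows from Theorem 3 and the properties above. For the second, let $f$ have degree $d\ge2$, and let $g$ be the sum of its terms of degree $d$. It suffices to prove

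$$\rho(g)\le(\tau(f)L)^{O(1)}.\tag{12}$$

Indeed, the first bound then gives $\tau(f-g)\le(\tau(f)L)^{O(1)}$. Since $\rho(f)\le\rho(g)+\rho(f-g)$, induction on the degree completes the argument.

Take an admissible pair $(I,\mathcal T)$ for $g$ with a nonsingular matrix of order $\rho(g)$. Partition $[n]\setminus I$ at random into $d-1$ classes. For some partition, at least $d^{-d}\rho(g)$ members of $\mathcal T$ meet every class. Call the variables of $I$ and of these classes $u,v^1,\dots,v^{d-1}$. Let
$$G=\sum_{i\in I}u_iG_i(v^1,\dots,v^{d-1})$$
be the sum of the terms of $f$ that meet all $d$ groups. By inclusion–exclusion, $G$ is a signed sum of $2^d$ functions obtained from $f$ by setting groups to zero. So $\tau(G)\le2^d\tau(f)$. The polynomials $G_i$ span a space of dimension at least $d^{-d}\rho(g)$.

Let $R$ be the generic rank of the Jacobian of $(G_i)_{i\in I}$. By the constant rank theorem, there is an $R$-dimensional affine subspace whose image under this map contains the image of an open set. Restriction to that subspace is injective on the span of the $G_i$ (compare [3]). Counting monomials gives

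$$d^{-d}\rho(g)\le(R+1)^{d-1}.\tag{13}$$

The block of the Jacobian belonging to some group, say $v^1$, has generic rank at least $R/d$. This block is the matrix of $G$ as a bilinear form in $u$ and $v^1$, and it is linear in each of the remaining groups.

A nonzero polynomial of degree at most $q$ vanishes with average multiplicity at most $q/2$ on the 0–1 points [7]. The corank of a polynomial matrix at a point is at most the multiplicity of its determinant there. So a matrix that depends linearly on some variables keeps at least half of its generic rank at some 0–1 point. Apply this to $v^2,\dots,v^{d-1}$ in turn, and then set superfluous variables to zero.

We obtain from $G$ a bilinear form $u\cdot Qv$, where $Q$ is nonsingular of order $r\ge R/(d2^d)$ and has integer entries bounded by $2^{O(L)}$. The $2^r$ vectors $Qv$ are distinct. For each $v$, one of the systems in the cover for $G$ has at least $2^{r-\tau(G)}$ solutions $u$. The matrix of its $u$-coefficients belongs to a fixed family of at most $2^{\tau(G)}$ matrices. Corollary 4.1 gives $r=O((\tau(f)+L)^{400})$, and (13) yields (12). □

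**Proof of Theorem 1(b).** The function $f$ takes $2^{O(L)}$ values. By Theorem 5, $\tau(f)=O((k+1)^2\log\lambda+L)$. Now apply Theorem 6. □

Corollary 1.1 follows from the two parts of Theorem 1.

**Proof of Theorem 2.** Let $Q$ be the symmetric matrix with $Q_{ij}=a_{\{i,j\}}$ and zero diagonal. Choose disjoint sets $I,J$ such that $Q[I,J]$ is nonsingular of order $\rho=\rho(f)$. Put $r=\lfloor(\rho/(2L))^{1/2}\rfloor$. We may assume $r\ge1$.

Take $r$ disjoint blocks in $I$, each of size $2rL$. We choose successively nonzero vectors $d_1,\dots,d_r$, with $d_l$ a difference of two 0–1 vectors supported on block $l$, such that $d_j\cdot Qd_l=0$ for $j<l$. This is possible by the pigeonhole principle: on the $2^{2rL}$ assignments of the block, the earlier forms $d_j\cdot Qx$ take at most $2^{2(r-1)L}$ joint values.

Let $u_l\in\{0,1\}$ select between the two assignments on block $l$. The vectors $Qd_l$, restricted to $J$, are linearly independent. Keep $r$ variables $v$ of $J$ on which they remain independent, and set all other variables outside the blocks to zero. Since no products $u_ju_l$ occur, $f$ becomes
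$$g(u,v)=h(v)\cdot u+g(0,v).$$
The $2^r$ integer vectors $h(v)$ are distinct, with entries bounded by $2^{O(L)}$.

By Theorem 5, each set $\{g\le b\}$ is $\tau$-simple, with $\tau=O((k+1)^2\log\lambda)$. For a given $v$, let $b$ be the most frequent value of $g(\cdot,v)$, and put $b'=g(0,v)+g(\mathbf1,v)-b$. Then $b'$ is also a value of $g$, and
$$g(u,v)=b\quad\Longleftrightarrow\quad g(u,v)\le b\ \text{ and }\ g(\mathbf1-u,v)\le b'.$$
So $h(v)\cdot u$ is constant on a system with at most $2^{\tau+1}$ rows and at least $2^{r-O(\tau+L)}$ solutions. Its matrix lies in a family of $2^{O(\tau+L)}$ matrices independent of $v$. By Corollary 4.1, $r=O((\tau+L)^{400})$. Since $\rho\le2L(r+1)^2$, the theorem follows. □

**Example 2.** Consider the inequalities $u_1v_1+\dots+u_rv_r\le b$. They have disjoint terms and unit coefficients, and the left hand side has rank $r$. In the last paragraph of the preceding proof, take $h(v)=v$ and apply Theorem 4 directly. It follows that, for some $b$, every linearization satisfies
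$$(k+1)^2\log\lambda=\Omega(r^{1/25}).$$
No strengthening of cover inequalities, even combined with polylogarithmically many new variables, yields a linear equivalent of polynomial size for this constraint. □

**Example 3.** The bound on the degree in Theorem 1 cannot be dropped. Let $f(u,v)=v_u$, where $u\in\{0,1\}^q$ selects one of $2^q$ variables $v_j$. In the form (1), $f$ has degree $q+1$, coefficients $0$ and $\pm1$, and rank at least $2^q-1$. Yet each of its two level sets is defined by $2^q$ generalized covering inequalities in the original variables. □
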